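# Gap-Free Ritz Value Bounds for the Rate of Convergence of Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Summary.** Van der Sluis and van der Vorst bounded the error reduction of Conjugate Gradients by that of a process lacking some extreme eigenvectors, times a factor $F$ that blows up when a Ritz value approaches a wrong eigenvalue. Suppose that the $l$ smallest Ritz values $\theta_k$ are inside their final intervals and that arithmetic is exact. We replace $F$ by $\sqrt F$ for another comparison process with the same matrix, and by $(\prod_{k\le l}\theta_k/\lambda_k)^{1/2}$ for a comparison process with a modified matrix. Both comparisons are two-sided. For Ritz values in arbitrary position we bound the reduction over $j$ steps by the Chebyshev rate of any chosen positive interval, with an explicit constant that is always finite. As a function of the interval and of the eigenvalues and Ritz values outside it, and barring coincidences among these data, the constant is best possible for $j\to\infty$.

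*Subject Classification:* AMS 65F10.

## 1. Introduction and Outline

This paper asks how fast the Conjugate Gradients (CG) method for a symmetric positive definite system $Ax=b$ must proceed after step $i$, given the Ritz values at that step. Arithmetic is exact throughout.

Write $E_n=\|x-x_n\|_A$. Let $\lambda_1<\dots<\lambda_m$ be the *active* eigenvalues, those represented in the initial residual, and let $\theta_1^{(n)}<\dots<\theta_n^{(n)}$ be the Ritz values at step $n$. Delete from $x-x_i$ the components belonging to the $l$ smallest and $r$ largest active eigenvalues, and let $\bar E_j$ be the errors of the CG process with the remainder as its initial error. The main theorem of van der Sluis and van der Vorst [11, Theorems 3.1 and 5.1] is

$$E_{i+j}\le F_i\bar E_j\le F_i\,\frac{\bar E_j}{\bar E_0}\,E_i,\qquad F_i=\max_{l<k\le m-r}|f_i(\lambda_k)|, \tag{1.1}$$

where

$$f_i(t)=\prod_{k=1}^{l}\frac{1-t/\lambda_k}{1-t/\theta^{(i)}_k}\ \prod_{k=1}^{r}\frac{1-t/\lambda_{m+1-k}}{1-t/\theta^{(i)}_{i+1-k}} . \tag{1.2}$$

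(In [11] the two products are maximized separately, which gives the same factor or a larger one.)

The factor $F_i$ has a pole at $\theta_l^{(i)}=\lambda_{l+1}$. The experiments in [11] show no such effect. Its Sects. 4.2(b) and 6.4 suggest, without proof, that

$$P_i=\prod_{k=1}^l\theta_k^{(i)}/\lambda_k$$

is a more realistic multiplier.

Factors of the form (1.2) have since been used for GMRES [13] and for block CG [8]; for one right-hand side the bound in [8] is that of [11]. The bounds in [9] use angles between subspaces instead of Ritz values. The CG analysis of [11] was continued in [10]. We have not been able to consult that paper, and the elementary Theorem 3.6 below may overlap with it.

Another line of work bounds $E_j/E_0$ from the spectrum alone [1, 2, 3]. Closest to our Sect. 5 is [2, Corollary 1.6], which charges each small outlying eigenvalue the value of a Green function, up to a universal constant. These bounds do not use the progress made by the Ritz values.

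We shall show the following.

- If $\theta_l^{(i)}<\lambda_{l+1}$, the error reduction after step $i$ agrees within the factor $\sqrt{P_i}$ with that of a CG process for a different matrix. Its eigenvalues lie in $(\lambda_{l+1},\lambda_m)$, except for at most two, which lie in $[\frac12\lambda_{l+1},2\lambda_m]$ (Theorem 3.1).
- For the matrix $A$ itself there is a two-sided comparison that implies (1.1). Its factor never exceeds $F_i$, and is $\sqrt{F_i}$ when the Ritz values concerned are inside their final intervals (Theorem 3.6).
- For any Ritz values and any interval $[\alpha,\beta]\subset(0,\infty)$ with Chebyshev rate $\rho$, we have $E_{i+j}\le 2e^{\Delta}\rho^jE_i$ with an explicit finite $\Delta$ (Theorem 5.2). For $[\lambda_{l+1},\lambda_{m-r}]$, with the extreme Ritz values in their final intervals, this gives $E_{i+j}\le4\sqrt{P_i}\,\rho^{j-1}E_i$.
- The constant $2e^\Delta$ is asymptotically attained when the prescribed outlying eigenvalues and Ritz values are distinct and $i$ is the number of these Ritz values (Theorem 5.9).

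The last section evaluates the new factors on the data of [11].

## 2. Definitions and Basic Properties

For the standard facts on CG and the Lanczos matrix used here, see [7] and [11, Sect. 2].

### 2.1. The CG Errors

Let $\mu_k$ be the length of the component of the initial residual $r_0$ belonging to $\lambda_k$, and put $w_k=\mu_k^2/\lambda_k$. Any distinct positive $\lambda_k$ and positive weights $w_k$ occur for a diagonal matrix. With $\Pi_n$ the set of polynomials $q$ of degree at most $n$ with $q(0)=1$,

$$E_n^2=\min_{q\in\Pi_n}\sum_kw_kq(\lambda_k)^2 . \tag{2.1}$$

For $n\ge m$ this is zero. For $n<m$ the minimizer is $R_n(t)=\prod_k(1-t/\theta_k^{(n)})$. It is characterized in $\Pi_n$ by $\sum_k w_k\lambda_kR_n(\lambda_k)p(\lambda_k)=0$ for $\deg p<n$. Hence

$$\sum_kw_kR_n(\lambda_k)q(\lambda_k)=E_n^2\qquad(q\in\Pi_n). \tag{2.2}$$

Let $L_k$ be the Lagrange polynomials of $\lambda_1,\dots,\lambda_m$. For $n=m-1$ the constraint in (2.1) is $\sum L_k(0)q(\lambda_k)=1$, so the Cauchy–Schwarz inequality, with its case of equality, gives

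$$E_{m-1}^{-2}=\sum_kL_k(0)^2/w_k . \tag{2.3}$$

### 2.2. The Lanczos Matrix

In the Lanczos basis, $A$ acts on the full Krylov space as a positive definite tridiagonal matrix $T$ of order $m$. Denote its diagonal entries by $a_k$ and its off-diagonal entries by $c_k>0$, and put $c_0=c_m=0$.

Let $T_{p,q}$ be the principal submatrix with indices $p,\dots,q$, and $D_{p,q}(t)=\det(T_{p,q}-tI)$, with $D_{p,p-1}=1$ and $D_{p,p-2}=0$. The Ritz values at step $n$ are the eigenvalues of $T_{1,n}$. Expansion of the determinant gives

$$D_{p,q}=D_{p,n}D_{n+1,q}-c_n^2D_{p,n-1}D_{n+2,q}\qquad(p-1\le n<q). \tag{2.4}$$

The residual $r_n$ is a multiple of the $(n+1)$-st basis vector, of length $\|r_0\|c_1\cdots c_n/D_{1,n}(0)$. From $E_n^2=(A^{-1}r_n,r_n)$ and Cramer's rule,

$$E_n^2=\|r_0\|^2(c_1\cdots c_n)^2\,\frac{D_{n+2,m}(0)}{D_{1,n}(0)D_{1,m}(0)}\qquad(0\le n<m). \tag{2.5}$$

### 2.3. The Position of the Ritz Values

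Fix $i<m$, and write $\theta_k=\theta_k^{(i)}$ and $T'=T_{i+2,m}$. As in [11], the *final interval* of $\theta_k$ is $[\lambda_k,\lambda_{k+1}]$, and similarly when counting from above.

Deleting row and column $i+1$ of $T$ leaves $T_{1,i}\oplus T'$. The eigenvalues $\xi_1\le\dots\le\xi_{m-1}$ of this matrix satisfy

$$\lambda_k\le\xi_k\le\lambda_{k+1}. \tag{2.6}$$

Taking a Schur complement,

$$\Phi(t):=\frac{D_{1,m}(t)}{D_{1,i}(t)D_{i+2,m}(t)}=a_{i+1}-t-u(t)-v(t). \tag{2.7}$$

Here $u(t)$ is $c_i^2$ times the last diagonal entry of $(T_{1,i}-tI)^{-1}$, and $v(t)$ is $c_{i+1}^2$ times the first diagonal entry of $(T'-tI)^{-1}$. Thus

$$u(t)=\sum_\theta\frac{u_\theta}{\theta-t},\qquad v(t)=\sum_\sigma\frac{v_\sigma}{\sigma-t},$$

where $\theta$ runs over the Ritz values and $\sigma$ over the eigenvalues of $T'$. An unreduced tridiagonal matrix has simple eigenvalues, and its eigenvectors have nonzero end components. So all $u_\theta$ and $v_\sigma$ are positive.

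**Property 2.8.** (a) *All $\xi_k$ lie in $(\lambda_1,\lambda_m)$. A Ritz value in $[\lambda_k,\lambda_{k+1}]$ equals $\xi_k$, so this interval contains at most one Ritz value.*

(b) *If $\theta_l<\lambda_{l+1}$, then $\lambda_k<\theta_k=\xi_k<\lambda_{k+1}$ for $k\le l$. All other $\xi_k$, including all eigenvalues of $T'$, exceed $\lambda_{l+1}$.*

*Proof.* Every $\xi_k$ is a pole of $\Phi$. If it is also a zero $\lambda_s$ of the numerator in (2.7), it must be a double zero of the denominator. By (2.6) this means $1<s<m$ and $\xi_{s-1}=\xi_s=\lambda_s$. This proves (a).

In (b), the $l$ distinct numbers $\theta_1,\dots,\theta_l$ must be $\xi_1,\dots,\xi_l$. Hence none of these is repeated, and the value $\lambda_{l+1}$ cannot occur twice among the $\xi_k$. The strict inequalities follow. □

### 2.4. The Function $g$

For $0<\alpha<\beta$ and $s>0$ put

$$\rho=e^{-\gamma}=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad X(s)=\frac{2\alpha\beta/s-\alpha-\beta}{\beta-\alpha},\qquad g(s)=\operatorname{arcosh}\max(1,|X(s)|). \tag{2.9}$$

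The function $g$ decreases on $(0,\alpha]$, vanishes on $[\alpha,\beta]$, and increases on $[\beta,\infty)$ to the limit $\gamma$. It is the Green function of the complement of $[\alpha,\beta]$ with pole at $0$.

We use the classical integral

$$\frac1\pi\int_0^\pi\log|y-\cos\tau|\,d\tau=\operatorname{arcosh}\max(1,|y|)-\log2\qquad(y\in\mathbb R). \tag{2.10}$$

Let $\langle\cdot\rangle$ be the mean over $t\in[\alpha,\beta]$ obtained by setting $X(t)=\cos\tau$ with $\tau$ uniform on $[0,\pi]$. Its density is $\sqrt{\alpha\beta}\big/\big(\pi t\sqrt{(t-\alpha)(\beta-t)}\big)$. Since $1-t/s=(X(t)-X(s))/(X(t)-X(\infty))$, we get from (2.10)

$$\langle\log|1-t/s|\rangle=g(s)-\gamma . \tag{2.11}$$

## 3. Results

### 3.1. Main Theorem, First Version

We begin with the lower end of the spectrum. The factor in the following theorem contains no difference of eigenvalues or Ritz values.

**Theorem 3.1.** *Let $1\le l\le i<m$ and $\theta_l<\lambda_{l+1}$. There is a CG process, for a symmetric matrix $B$ of order $m-i$, whose errors $\tilde E_j$ in the $B$-norm satisfy*

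$$\frac{\tilde E_j}{\tilde E_0}\le\frac{E_{i+j}}{E_i}\le\sqrt{P_i}\;\frac{\tilde E_j}{\tilde E_0}\qquad\text{for all }j\ge0. \tag{3.2}$$

*The eigenvalues of $B$ lie in $[\frac12\lambda_{l+1},2\lambda_m]$ and are separated by those of $T'$. In particular, all but the smallest and the largest lie in $(\lambda_{l+1},\lambda_m)$.*

*Proof.* Put $\alpha=\lambda_{l+1}$ and $h(t)=\prod_{k\le l}(t-\lambda_k)/(t-\theta_k)$. By Property 2.8(b),

$$\Psi(t):=\frac{\Phi(t)}{h(t)}=\frac{\prod_{k>l}(\lambda_k-t)}{\prod_{k>l}(\xi_k-t)}=\text{const}-t-\sum_{\xi}\frac{\kappa_\xi}{\xi-t}.$$

The sum is over the distinct $\xi_k>\alpha$, and $\kappa_\xi=(u_\xi+v_\xi)/h(\xi)$, absent terms being zero. Since $\theta_k<\lambda_{k+1}$, we have $0<h(t)\le(t-\lambda_1)/(t-\theta_l)\le t/(t-\alpha)$ for $t>\alpha$. Therefore $\kappa_\xi>0$ and

$$v_\sigma\le\kappa_\sigma\,\frac{\sigma}{\sigma-\alpha}. \tag{3.3}$$

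Moreover $\Psi(0)=P_i\Phi(0)$ and $\Psi(\alpha)=\Psi(\lambda_m)=0$. Forming $\Psi(0)-\Psi(\alpha)$ and $\Psi(\alpha)-\Psi(\lambda_m)$ gives

$$\alpha+\sum_\xi\frac{\kappa_\xi\,\alpha}{\xi(\xi-\alpha)}=P_i\Phi(0),\qquad\sum_\xi\frac{\kappa_\xi}{(\xi-\alpha)(\lambda_m-\xi)}\le1 . \tag{3.4}$$

(The second sum equals $1$ unless $\alpha=\lambda_m$, in which case it is empty.)

*The matrix $B$.* Let $J(s)$ be $T_{i+1,m}$ with its first diagonal entry replaced by $s$. The Schur complement of $T'-tI$ in $J(s)-tI$ is $s-t-v(t)$. So for $t\le\alpha$ we have $J(s)\ge tI$ if and only if $s\ge t+v(t)$. For $t\ge\lambda_m$ we have $J(s)\le tI$ if and only if $s\le t+v(t)$. Define

$$s_0=a_{i+1}-u(0),\qquad s_1=\tfrac12\alpha+v(\tfrac12\alpha),\qquad S=J(s_0),\qquad B=J(\max(s_0,s_1)).$$

Then $B\ge\frac12\alpha I$, and the eigenvalues of $T'$ interlace those of $B$. The matrix $S$ is the Schur complement of $T_{1,i}$ in $T$, so $0<S\le T_{i+1,m}\le\lambda_mI$.

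To prove $B\le2\lambda_mI$ it remains to show $s_1\le2\lambda_m+v(2\lambda_m)$, that is,

$$\sum_\sigma\frac{v_\sigma}{(\sigma-\frac12\alpha)(2\lambda_m-\sigma)}\le1 .$$

Each denominator is at least $\sigma(\lambda_m-\sigma)$, so this follows from (3.3) and (3.4).

*The errors.* For $s\ge s_0$ run CG for $J(s)$ with the first unit vector as initial residual. Let $\varepsilon_j(s)$ be its error reduction after $j$ steps, and $J_j(s)$ the leading block of order $j$. Only $1\le j<m-i$ needs proof. By (2.5), applied to $J(s)$,

$$\varepsilon_j(s)^2=(c_{i+1}\cdots c_{i+j})^2\frac{D_{i+j+2,m}(0)}{D_{i+2,m}(0)\det J_j(s)} .$$

The block $S_j=J_j(s_0)$ has determinant $D_{1,i+j}(0)/D_{1,i}(0)$. Comparison with (2.5) for $T$ shows that $\varepsilon_j(s_0)=E_{i+j}/E_i$. As $P_i>1$, this settles the case $s_1\le s_0$.

If $s_1>s_0$, then

$$\frac{\varepsilon_j(s_0)^2}{\varepsilon_j(s_1)^2}=\frac{\det J_j(s_1)}{\det S_j}=1+(s_1-s_0)(S_j^{-1})_{11}. \tag{3.5}$$

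Now $(S_j^{-1})_{11}$ is the maximum of $2y_1-(Sy,y)$ over vectors supported on the first $j$ coordinates. It therefore lies between $0$ and $(S^{-1})_{11}=1/(s_0-v(0))=1/\Phi(0)$. Hence (3.5) lies between $1$ and $(s_1-v(0))/\Phi(0)$. Finally, by (3.3), $\sigma\le2\sigma-\alpha$ and (3.4),

$$s_1-v(0)=\frac\alpha2+\sum_\sigma\frac{v_\sigma\,\alpha}{\sigma(2\sigma-\alpha)}\le\alpha+\sum_\sigma\frac{\kappa_\sigma\,\alpha}{\sigma(\sigma-\alpha)}\le P_i\Phi(0).\qquad\square$$

*Note.* After step $i$ the process behaves exactly as a fresh CG process for $S$. By interlacing with $T'$, the matrix $S$ has at most one eigenvalue below $\lambda_{l+1}$, however large $l$ is. The proof measures the cost of raising that one eigenvalue to $\frac12\lambda_{l+1}$.

### 3.2. A Variant with the Original Matrix

Let $d=l+r\ge1$. Multiply $x-x_0$ by $\prod(I-A/\lambda)$, the product being over the $d$ deleted eigenvalues. Let $\hat E_0,\hat E_1,\dots$ be the errors of the CG process for $Ax=b$ with this initial error. Its active eigenvalues are $\lambda_{l+1},\dots,\lambda_{m-r}$, and it does not depend on $i$.

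For $d\le n<m$ with $F_n<\infty$, let $f_n^+$ and $-f_n^-$ be the largest and the smallest of the numbers $0,f_n(\lambda_{l+1}),\dots,f_n(\lambda_{m-r})$. Put

$$G_n=1+(f_n^+-1)(1+f_n^-).$$

**Theorem 3.6.** *For every such $n$,*

$$E_n\le\hat E_{n-d}\le\sqrt{G_n}\,E_n . \tag{3.7}$$

*Always $G_n\le F_n^2$, and $G_n=F_n$ if the Ritz values occurring in $f_n$ are interior to their final intervals. If $d\le i<m$ and $F_i<\infty$, then for all $j\ge0$*

$$E_{i+j}\le\hat E_{i+j-d}\le F_i\bar E_j,\qquad\frac{E_{i+j}}{E_i}\le\sqrt{G_i}\;\frac{\hat E_{i+j-d}}{\hat E_{i-d}} . \tag{3.8}$$

*Proof.* For any $n\ge d$, the number $\hat E_{n-d}^2$ is the minimum in (2.1) restricted to polynomials vanishing at the deleted eigenvalues. So $E_n\le\hat E_{n-d}$.

One such polynomial is $q=R_nf_n$. Put $y_k=f_n(\lambda_k)$ for retained eigenvalues and $y_k=0$ for deleted ones, so that $q(\lambda_k)=R_n(\lambda_k)y_k$. The numbers $\pi_k=w_kR_n(\lambda_k)^2/E_n^2$ sum to $1$, and $\sum\pi_ky_k=1$ by (2.2). In particular $f_n^+\ge1$. Averaging $(f_n^+-y_k)(y_k+f_n^-)\ge0$, as in the variance bound of [4], gives

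$$\hat E_{n-d}^2/E_n^2\le\sum\pi_ky_k^2\le f_n^+-f_n^-+f_n^+f_n^-=G_n .$$

Clearly $G_n\le1+(F_n-1)(1+F_n)=F_n^2$. Under the condition on the final intervals all $y_k\ge0$, so $f_n^-=0$ and $G_n=F_n$.

For (3.8) let $\bar q\in\Pi_j$ be the polynomial producing $\bar E_j$. The trial polynomial $R_if_i\bar q$ of [11] vanishes at the deleted eigenvalues, whence $\hat E_{i+j-d}\le F_i\bar E_j$. The last inequality combines $E_{i+j}\le\hat E_{i+j-d}$ with (3.7) for $n=i$. □

## 4. Discussion

We take $l=1$ and $r=0$.

### 4.1. The First Ritz Value Near $\lambda_1$

Here $F_i=P_i(\lambda_2-\lambda_1)/(\lambda_2-\theta_1)$, which decreases as $i$ grows. Suppose $\theta_1-\lambda_1$ is less than a tenth of both $\lambda_1$ and $\lambda_2-\lambda_1$. Then $\sqrt{F_i}<1.11$. By (3.7) the whole remaining error curve is within 11 percent of that of a single process in which $\lambda_1$ is inactive. The bound (1.1) gives no estimate from below.

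### 4.2. The First Ritz Value Just Below $\lambda_2$

Now $F_i$ is arbitrarily large, while the factor in (3.2) stays below $\sqrt{\lambda_2/\lambda_1}$. Thus the multiplier suggested in [11], and even its square root, is valid for the comparison matrix $B$. Some widening of the comparison spectrum is necessary for this; see Note 1 in Sect. 5.2.

### 4.3. The First Ritz Value Above $\lambda_2$

Theorem 3.1 does not apply, and $G_i$ is still large when $\theta_1$ is near an eigenvalue. The next section gives a finite constant in this case too, with the Chebyshev rate in place of a comparison process.

## 5. Main Theorem, General Version

### 5.1. The Bound

Fix $0\le i<m$ and any $0<\alpha<\beta$. Call an active eigenvalue outside $[\alpha,\beta]$ an *outlier*.

An outlier $\lambda_k<\alpha$ is *matched* if $(\lambda_k,\lambda_{k+1}]$ contains a Ritz value $\theta\le\alpha$. An outlier $\lambda_k>\beta$ is *matched* if $[\lambda_{k-1},\lambda_k)$ contains a Ritz value $\theta\ge\beta$. We then write $\theta=\theta(\lambda_k)$. All other outliers are *unmatched*. By Property 2.8(a), $\theta(\lambda_k)$ is unique, and each Ritz value outside $[\alpha,\beta]$ belongs to exactly one outlier. With $g$, $\gamma$, $\rho$ from (2.9), put

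$$\Delta=\frac12\sum_{\lambda\text{ matched}}\big(g(\lambda)-g(\theta(\lambda))\big)+\sum_{\lambda\text{ unmatched}}g(\lambda)\ \ge0. \tag{5.1}$$

**Theorem 5.2.** *For all $j\ge0$,*

$$\frac{E_{i+j}}{E_i}\le\frac1{\cosh\max(0,\,j\gamma-\Delta)}\le2e^{\Delta}\rho^{\,j}. \tag{5.3}$$

*Proof.* Put $n=i+j$. We may assume $j\ge1$ and $n<m$. For a positive definite matrix $M$, let $g[M]$ be the sum of $g$ over its eigenvalues, with multiplicities.

(a) We first show

$$g[T]+g[T']-g[T_{1,i}]\le2\Delta . \tag{5.4}$$

Assign to each $\xi_k<\alpha$ the outlier $\lambda_k$, and to each $\xi_k>\beta$ the outlier $\lambda_{k+1}$. No outlier is assigned twice. If the assigned outlier $\lambda$ is matched, then $\xi_k=\theta(\lambda)$ by Property 2.8(a). Otherwise $g(\xi_k)\le g(\lambda)$ by (2.6). Thus

$$g[T_{1,i}]+g[T']\le\sum_{\text{matched}}g(\theta(\lambda))+\sum_{\text{unmatched}}g(\lambda).$$

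The first sum on the right equals $g[T_{1,i}]$. So $g[T']\le\sum_{\text{unmatched}}g(\lambda)$, and (5.4) follows.

(b) Put $c=c_{i+1}\cdots c_n$ and

$$W(t)=\frac{D_{1,n}(t)D_{i+2,m}(t)}{c^2D_{1,i}(t)D_{n+2,m}(t)} .$$

By (2.5), $W(0)=E_i^2/E_n^2$. We express $W-\cos^2\tau$ through a characteristic polynomial.

Index the coordinates of $T'$ by $i+2,\dots,m$. Let $M_\tau$ be the compression of $T\oplus T'$ to the span of the orthonormal vectors

$$\mathbf e_k\oplus0\ \ (1\le k\le n),\qquad0\oplus\mathbf e_k\ \ (i+2\le k\le n),\qquad\cos\tau\,\mathbf e_k\oplus\sin\tau\,\mathbf e_k\ \ (n<k\le m).$$

This matrix is positive definite of order $m+j-1$. Its diagonal blocks are $T_{1,n}$, $T_{i+2,n}$ (empty if $j=1$) and $T_{n+1,m}$. The only other nonzero entries are $c_n\cos\tau$ and $c_n\sin\tau$. They couple the last indices of the first two blocks, respectively, to the first index of the third. Expanding and using (2.4),

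$$\begin{aligned}\det(M_\tau-tI)&=D_{1,n}D_{i+2,n}D_{n+1,m}-c_n^2D_{n+2,m}\big(\cos^2\tau\,D_{1,n-1}D_{i+2,n}+\sin^2\tau\,D_{1,n}D_{i+2,n-1}\big)\\&=\cos^2\tau\;D_{1,m}D_{i+2,n}+\sin^2\tau\;D_{1,n}D_{i+2,m}.\end{aligned}$$

Let $Y_k=D_{1,k-1}D_{i+2,k}-D_{1,k}D_{i+2,k-1}$. Then $Y_{i+1}=D_{1,i}$, and the three-term recurrence contained in (2.4) gives $Y_k=c_{k-1}^2Y_{k-1}$ for $k\ge i+2$. By (2.4) again,

$$D_{1,n}D_{i+2,m}-D_{1,m}D_{i+2,n}=c_n^2D_{n+2,m}Y_n=c^2D_{1,i}D_{n+2,m}.$$

Consequently

$$W(t)-\cos^2\tau=\frac{\det(M_\tau-tI)}{c^2D_{1,i}(t)D_{n+2,m}(t)} . \tag{5.5}$$

(c) The function $g$ is the sum of a nonnegative nonincreasing function and a nonnegative nondecreasing one. Cauchy's interlacing theorem, applied from below to the first and from above to the second, gives $g[M_\tau]\le g[T]+g[T']$.

Divide (5.5) by its value at $t=0$, which is positive. The result is a quotient of products of factors $1-t/s$, with $2j$ more factors in the numerator. By (2.11) and (5.4),

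$$\begin{aligned}\langle\log|W-\cos^2\tau|\rangle-\log(W(0)-\cos^2\tau)&=g[M_\tau]-g[T_{1,i}]-g[T_{n+2,m}]-2j\gamma\\&\le2\Delta-2j\gamma .\end{aligned} \tag{5.6}$$

Now average over $\tau\in[0,\pi/2]$. The two means may be interchanged, since $\log|W-\cos^2\tau|$ is bounded above by the integrable function $\log(1+|W|)$. By (2.10), for real $y$ the average of $\log|y-\cos^2\tau|$ is

$$\operatorname{arcosh}\max(1,|2y-1|)-\log4 .$$

This is always at least $-\log4$. For $y=W(0)$ it equals $2\operatorname{arcosh}(E_i/E_n)-\log4$. So (5.6) yields $\operatorname{arcosh}(E_i/E_n)\ge j\gamma-\Delta$, and (5.3) follows. □

*Note.* Part (c) adapts an idea used for minimax residual polynomials in [5], where the norm is written as $1/\cosh$ of a multiple of a Green function, which is then compared with that of the given set. Here the object is the rational function $W$ of one CG run, and the compression $M_\tau$ takes the place of the alternation theorem. For $i=0$ all outliers are unmatched, and (5.3) has the form of [2, Corollary 1.6]. The Ritz values enter through the first sum in (5.1): a matched outlier is charged only for the distance still to be covered, and at half weight.

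**Corollary 5.7.** *Let $\alpha=\lambda_{l+1}<\beta=\lambda_{m-r}$ and $l+r\le i<m$. Suppose that $\theta_l\le\alpha$ if $l>0$, and that $\theta_{i+1-r}\ge\beta$ if $r>0$. Then $e^\Delta\le\min(\sqrt{F},\,2\sqrt{P_i}/\rho)$, where $F=\sup_{(\alpha,\beta)}f_i$. In particular*

$$E_{i+j}\le4\sqrt{P_i}\;\rho^{\,j-1}E_i\qquad(j\ge0). \tag{5.8}$$

*Proof.* By Property 2.8(a) every outlier is matched, and the pairs are those in (1.2). By (2.11), $2\Delta=\langle\log f_i\rangle\le\log F$.

For $0<t\le\alpha$, formula (2.9) gives

$$e^{g(t)}=\frac{\eta(t)^2}{(\beta-\alpha)t},\qquad\eta(t)=\sqrt{\alpha(\beta-t)}+\sqrt{\beta(\alpha-t)} .$$

The function $\eta$ decreases, and the intervals $(\lambda_k,\theta_k)$, $k\le l$, are disjoint. So the lower outliers contribute to $e^\Delta$ the factor

$$\sqrt{P_i}\prod_{k\le l}\frac{\eta(\lambda_k)}{\eta(\theta_k)}\le\sqrt{P_i}\,\frac{\eta(0)}{\eta(\alpha)}=2\sqrt{\frac{P_i\beta}{\beta-\alpha}}\le2\sqrt{P_i/\rho}.$$

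The intervals at the upper end are also disjoint, and $g$ increases there by at most $\gamma$ in total. They contribute at most $\rho^{-1/2}$. □

For $r=0$ we have $F=F_i$. The maximum of $f_i$ in (1.1) has thus been replaced by the square root of a geometric mean. Also $P_i\le\theta_l/\lambda_1$ for $l>0$, so the constant in (5.8) is bounded independently of the number of outliers and of the gaps between them.

### 5.2. Sharpness

Prescribe $[\alpha,\beta]$, a finite set $\mathcal O$ of positive numbers outside it, and a subset $\mathcal M\subset\mathcal O$ with $i\ge0$ elements. For each $\lambda\in\mathcal M$ prescribe a number $\theta(\lambda)$ strictly between $\lambda$ and the next point of $\mathcal O\cup[\alpha,\beta]$ in the direction of $[\alpha,\beta]$. These data determine $\Delta$.

**Theorem 5.9.** *Let $\Omega_j$ be the supremum of $E_{i+j}/E_i$ over all CG processes for which $\alpha$ and $\beta$ are active, the set of outliers is $\mathcal O$, and the Ritz values at step $i$ are the $\theta(\lambda)$. Then*

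$$\lim_{j\to\infty}\rho^{-j}\Omega_j=2e^\Delta .$$

*Proof.* By Theorem 5.2 only a lower bound is needed. We place eigenvalues at the alternation points of a Bernstein–Szegő polynomial [12], with weights chosen in the manner of [6].

Put

$$R=\prod_{\mathcal M}\Big(1-\frac t{\theta(\lambda)}\Big),\qquad p=\prod_{\mathcal M}\Big(1-\frac t\lambda\Big),\qquad q=\prod_{\mathcal O\setminus\mathcal M}\Big(1-\frac t\lambda\Big),$$

and let $\nu=\deg q$, $N=j-\nu$. On $[\alpha,\beta]$ we have $Rp>0$, and $V=|q|\sqrt{p/R}$ is positive and continuous. By (2.11), $\langle\log V\rangle=\Delta-\nu\gamma$. Fix $\epsilon>0$ and a real polynomial $Q$ with $1\le QV\le1+\epsilon$ on $[\alpha,\beta]$.

*The eigenvalues.* Substitute $t=\frac12(\alpha+\beta)-\frac14(\beta-\alpha)(z+z^{-1})$ with $|z|\le1$. The unit circle corresponds to $[\alpha,\beta]$, the point $z=\rho$ to $t=0$, and $\langle\cdot\rangle$ to the Poisson integral at $\rho$.

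By the Fejér–Riesz theorem, $Q(t)=H(z)H(1/z)$ for a real polynomial $H$ of degree $\deg Q$ without zeros in $|z|\le1$. We take $H(1)>0$. Then $\log H(\rho)^2=\langle\log Q\rangle$. For $N>\deg Q$,

$$C_N(t)=\tfrac12\big(z^{-N}H(z)^2+z^NH(1/z)^2\big)$$

is a polynomial in $t$ of degree at most $N$. As $j\to\infty$ we have $|C_N(\lambda)|\to\infty$ for $\lambda\in\mathcal O$, and

$$C_N(0)\sim\tfrac12\rho^{-N}e^{\langle\log Q\rangle}\le\tfrac12(1+\epsilon)\rho^{-j}e^{-\Delta}. \tag{5.10}$$

On the upper half of the unit circle, $C_N=Q\cos(N\arg z-2\arg H(z))$, and the phase runs continuously from $0$ to $N\pi$. So there are points $\alpha=t_0<\dots<t_N=\beta$ with $C_N(t_k)=(-1)^kQ(t_k)$. If $\ell_k$ are their Lagrange polynomials, then

$$|C_N(s)|=\sum_k|\ell_k(s)|\,Q(t_k)\qquad(s\in\mathbb R\setminus[\alpha,\beta]). \tag{5.11}$$

In particular $Z:=\sum_k|\ell_k(0)|/V(t_k)\le C_N(0)$. Take $\mathcal O\cup\{t_0,\dots,t_N\}$ as the active eigenvalues, so that $m=i+j+1$.

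*The weights.* Give $t_k$ the weight

$$w(t_k)=\frac{|\ell_k(0)|}{Z\,V(t_k)R(t_k)p(t_k)},$$

so that $\sum_kw(t_k)R(t_k)p(t_k)=1$. Give each point of $\mathcal O\setminus\mathcal M$ a weight $\delta>0$. For $\lambda\in\mathcal M$ put $p_\lambda=p/(1-t/\lambda)$, and determine $w(\lambda)$ from

$$\sum_{s\text{ active}}w(s)\,s\,R(s)p_\lambda(s)=0. \tag{5.12}$$

The other points of $\mathcal M$ drop out of this equation. The coefficient of $w(\lambda)$ does not depend on $j$ and has the sign of $\theta(\lambda)-\lambda$, because $\lambda$ lies outside the intervals spanned by the other pairs. The $t_k$ contribute a convex combination of the numbers $\lambda t_k/(\lambda-t_k)$. These have the opposite sign and are bounded away from zero. The remaining terms are $O(\delta)$.

So for a small $\delta$, independent of $j$, all outliers have weights bounded below by a positive constant. The $p_\lambda$ span the polynomials of degree less than $i$, so (5.12) gives $R_i=R$, as required. By (2.2), applied to $p\in\Pi_i$, we have $E_i^2=1+O(\delta)$. Fix $\delta$ so small that also $E_i\le1+\epsilon$.

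*The error at step $i+j=m-1$.* Apply (2.3). The Lagrange polynomial of $t_k$ among all active eigenvalues has the value $\ell_k(0)/(p(t_k)q(t_k))$ at $0$. Since $V^2=q^2p/R$, the $t_k$ contribute exactly $Z^2$.

An outlier $\lambda$ contributes $O(\omega(0)^2/\omega(\lambda)^2)$, where $\omega(t)=\prod_k(t-t_k)$. From

$$\frac{\ell_k(\lambda)}{\ell_k(0)}=\frac{\omega(\lambda)}{\omega(0)}\,\frac{t_k}{t_k-\lambda}$$

and (5.11) we get $|\omega(0)/\omega(\lambda)|=O(C_N(0)/|C_N(\lambda)|)=o(C_N(0))$. Hence $1/E_{i+j}\le(1+o(1))C_N(0)$. With (5.10) this gives $\liminf\rho^{-j}\Omega_j\ge2e^\Delta/(1+\epsilon)^2$, and $\epsilon$ was arbitrary. □

In the two notes that follow, $r=0$, $\alpha=\lambda_{l+1}$, and factors may depend only on $\lambda_1<\theta_1<\dots<\lambda_l<\theta_l<\lambda_{l+1}$.

*Note 1.* The factor $\sqrt{F_i}$ in (3.8) is the least possible for any comparison process with spectrum in $[\lambda_{l+1},\lambda_m]$. Indeed, with $\beta=\lambda_m$, the error of such a process is multiplied by at most $2\rho^j$ over any $j$ steps. By Theorem 5.9 a valid factor is therefore at least $e^\Delta$ for every $\beta$. As $\beta\downarrow\alpha$, $e^{2\Delta}=\exp\langle\log f_i\rangle$ tends to $f_i(\alpha)=F_i$. In particular, $F_i$ in (1.1) cannot in general be replaced by a fixed multiple of $P_i$.

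*Note 2.* The factor in Theorem 3.1 cannot be lowered below $\sqrt{P_i}/(3+2\sqrt2)$. With $\beta=\lambda_m$, Theorem 5.2 applied at step $0$ to the process for $B$ gives $\tilde E_j/\tilde E_0\le2e^{g(\alpha/2)+\gamma}\rho^j$. On the other hand $e^\Delta\ge\sqrt{P_i}$, since $f_i\ge P_i$ on $[\alpha,\beta]$. Apply Theorem 5.9 and let $\beta\to\infty$, so that $\gamma\to0$ and $g(\alpha/2)\to\operatorname{arcosh}3$.

## 6. Numerical Illustration

The table evaluates the factors from the rounded data printed in [11, Sect. 6]; no new runs were made. We take $r=0$, $\alpha=\lambda_{l+1}$ and $\beta=\lambda_m=1.20455$. In the first row $\theta_1>\lambda_2$, so $\lambda_1$ is unmatched. The last entry uses $e^\Delta\le2\sqrt{P_i\beta/(\beta-\alpha)}$.

| Experiment | $i$ | $l$ | $F_i$, from [11] | $\sqrt{F_i}$, Thm. 3.6 | $\sqrt{P_i}$, Thm. 3.1 | $e^\Delta$, Thm. 5.2 |
|---|---|---|---|---|---|---|
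| I | 5 | 1 | 17.8 | – | – | 7.84 |
| I | 6 | 1 | 30.7 | 5.54 | 1.51 | 2.25 |
| I | 9 | 1 | 1.48 | 1.22 | 1.11 | 1.16 |
| II | 23 | 4 | 106 | 10.3 | 1.36 | ≤ 2.92 |

The four factors multiply different comparison quantities. In particular, (5.3) need not be smaller than (1.1) when $F_i$ is near $1$ and the measured $\bar E_j$ is used. When $F_i$ is large the gain can be considerable. In Experiment I with $i=6$ and $j=8$, the observed reduction is $0.035$. The bound (1.1) gives $0.27$ with the measured comparison process and $0.86$ with its Chebyshev estimate, whereas (5.3) gives $0.063$.

## References

1. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523 (1986)
2. Beckermann, B., Helart, T.: On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871 (2017)
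3. Beckermann, B., Kuijlaars, A.B.J.: Superlinear convergence of conjugate gradients. SIAM J. Numer. Anal. **39**, 300–329 (2001)
4. Bhatia, R., Davis, C.: A better bound on the variance. Amer. Math. Monthly **107**, 353–357 (2000)
5. Christiansen, J.S., Simon, B., Zinchenko, M.: Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669 (2020)
6. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–194 (1979)
7. Meurant, G., Strakoš, Z.: The Lanczos and conjugate gradient algorithms in finite precision arithmetic. Acta Numerica **15**, 471–542 (2006)
8. Schaerer, C.E., Szyld, D.B., Torres, P.J.: A posteriori superlinear convergence bounds for block conjugate gradient. Electron. Trans. Numer. Anal. **58**, 115–135 (2023)
9. Simoncini, V., Szyld, D.B.: On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods. SIAM Rev. **47**, 247–272 (2005)
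10. Sleijpen, G.L.G., van der Sluis, A.: Further results on the convergence behavior of conjugate-gradients and Ritz values. Linear Algebra Appl. **246**, 233–278 (1996)
11. van der Sluis, A., van der Vorst, H.A.: The rate of convergence of conjugate gradients. Numer. Math. **48**, 543–560 (1986)
12. Szegő, G.: Orthogonal Polynomials, 4th ed. Providence: Amer. Math. Soc. 1975
13. van der Vorst, H.A., Vuik, C.: The superlinear convergence behaviour of GMRES. J. Comput. Appl. Math. **48**, 327–341 (1993)
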